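# A strongly convergent algorithm for common solutions of variational inequality and fixed point problems beyond the Minty condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oyewole, Mebawondu and Mewomo approximated in norm a common solution of a pseudomonotone variational inequality and a fixed point problem for an $\eta$-demimetric mapping with $\eta<1$. We replace their extragradient step by an explicit recursive step and reach the same limit when the Minty inequality fails by at most a known function $\psi$ of the residual. We assume that the operator is $L$-Lipschitz, that the residuals are demiclosed, and that the relaxed inequality holds at every common solution. The choice $\psi(t)=\rho t^2$ is allowed with no bound on $\rho L$, provided that the resolvents with parameters up to $\rho$ are $M$-Lipschitz on their domains. This proviso is automatic in the range $\rho L<1$ of earlier explicit methods. If such a bound holds on every bounded parameter interval, then any $\psi$ of at most quadratic growth with $\psi(t)=o(t)$ at zero is allowed. The same conditions on the fixed point problem admit $\eta\ge1$. For linear span methods, we show that $o(t)$ cannot be relaxed to $\varepsilon t$, that the resolvent condition cannot be omitted, and that the exponent of order $M$ in our cost bound is unavoidable.

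**Mathematics Subject Classification (2020):** 47J20, 47J25, 47H09, 65K15.

**Keywords:** Variational inequality, weak Minty condition, demimetric mapping, strong convergence, fixed point, extragradient algorithm, Hilbert space.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F,S:H\to H$. The Variational Inequality Problem (VIP) asks for $x^*\in K$ with

$$\langle Fx^*,x-x^*\rangle\ge0\quad\forall\,x\in K.\tag{1.1}$$

Its solution set is written $VIP(K,F)$. The Fixed Point Problem (FPP) asks for a point of $Fix(S)=\{x:Sx=x\}$. Our subject is the approximation, in norm, of a point of

$$\Gamma=VIP(K,F)\cap Fix(S).\tag{1.2}$$

Many explicit methods for (1.1) descend from the extragradient method of Korpelevich [11],

$$y_k=P_K(x_k-\lambda Fx_k),\qquad x_{k+1}=P_K(x_k-\lambda Fy_k).\tag{1.3}$$

Censor, Gibali and Reich [2] replaced the second projection by a projection onto a half-space. Kraikaew and Saejung [12] and Thong and Hieu [22] obtained strong convergence for (1.2) by adding a Halpern term or the viscosity term of Moudafi [14]. Oyewole, Mebawondu and Mewomo [15] then studied the following scheme, in which $f$ is a contraction and $\lambda_k$ is a self-adaptive step size.

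**Algorithm 1.1.** [15, Algorithm 3.2]

$$\begin{cases}w_k=x_k+\theta_k(x_k-x_{k-1}),\qquad y_k=P_K(w_k-\lambda_kFw_k),\\ T_k=\{x:\langle w_k-\lambda_kFw_k-y_k,x-y_k\rangle\le0\},\\ z_k=P_{T_k}(w_k-\lambda_kFy_k),\\ x_{k+1}=\alpha_kf(x_k)+\beta_kx_k+\gamma_k\big((1-\eta_k)z_k+\eta_kSz_k\big).\end{cases}$$

Their main result [15, Theorem 3.8] asserts strong convergence to the point $x^*=P_\Gamma f(x^*)$. There $F$ is pseudomonotone, Lipschitz and sequentially weakly continuous on $K$, and $S$ is $\eta$-demimetric, that is,

$$\langle x-Sx,x-p\rangle\ge\tfrac{1-\eta}{2}\|x-Sx\|^2\quad\forall\,x\in H,\ p\in Fix(S),\tag{1.4}$$

with $\eta<1$. Their proof also uses that $I-S$ is demiclosed at zero and that $\liminf\gamma_k>0$. We regard both as hypotheses of that theorem (see Example 5.3).

Let $\mathcal G$ be the graph of $F+N_K$, where $N_K$ is the normal cone, and consider the inequality

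$$\langle a,y-p\rangle\ge-\psi(\|a\|)\quad\forall\,(y,a)\in\mathcal G.\tag{1.5}$$

For $\psi=0$ this is the Minty condition, which every solution $p$ of a pseudomonotone VIP satisfies. When $\eta<1$, (1.4) is a strengthened Minty condition for $I-S$. Methods for quasimonotone and nonmonotone operators typically retain the existence of a Minty point [13, 26]. Recent inertial methods for such operators are given in [16, 20].

Diakonikolas, Daskalakis and Jordan [4] introduced the *weak Minty condition* $\psi(t)=\rho t^2$ and treated unconstrained $L$-Lipschitz problems with $\rho L<1/8$. The range was enlarged to $\rho L<1/2$ in [17], to $\rho L<1-1/e$ in [8], and to $\rho L<1$ by Alacaoglu, Kim and Wright [1]; see also [18]. These papers mainly give residual bounds, and $\rho L<1$ is the largest range known to us for methods that use only values of $F$ and $P_K$. Proximal methods allow larger $\rho$ [3, 6, 10], but they presuppose a solver for the resolvent equation, which may then be nonmonotone itself. Defects $\psi(t)=ct^{\nu}$ with $1<\nu<2$ were treated in [24] using derivatives of $F$.

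We keep the inertial and viscosity steps of Algorithm 1.1 and replace its extragradient step by a recursion that uses only values of $F$ and $P_K$. We assume that $F$ is Lipschitz, that both problems are demiclosed, and that (1.5) holds for all $p\in\Gamma$ with a known $\psi$. Let $M(R)$ be the common Lipschitz constant of the resolvents $(I+s(F+N_K))^{-1}$, $0<s\le R$, on their domains. Our results are as follows.

(i) If $\psi(t)=\rho t^2$ and $M(\rho)<\infty$, the iterates converge strongly to $x^*$, however large $\rho L$ is. The condition on $M$ is automatic for $\rho L<1$, and the problems of [15] have $\rho=0$. Neither $L$ nor $M(\rho)$ has to be known.

(ii) If $M(R)<\infty$ for all $R$, the same conclusion holds for every $\psi$ of at most quadratic growth with $\psi(t)=o(t)$ at zero. This includes problems that satisfy no weak Minty condition.

(iii) The same hypotheses may be placed on $I-S$. In particular, (1.4) is then allowed with $\eta\ge1$.

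(iv) For linear span methods, $o(t)$ cannot be replaced by $\varepsilon t$, and the condition $M(\rho)<\infty$ cannot be omitted even when $\rho L=1$. In case (i) our step has cost polynomial in $\rho L$, of degree $O(M(\rho))$, and no span method achieves a degree of smaller order.

The price is an inner loop. We do not claim that the method is faster than earlier ones where those apply.

Section 2 contains definitions and auxiliary facts. Section 3 presents the algorithm, its convergence and the lower bounds. Two applications follow in Section 4, examples in Section 5, and concluding remarks in Section 6.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The projection $P_K$ is nonexpansive, and a point $y\in K$ equals $P_Kx$ exactly when $\langle x-y,u-y\rangle\le0$ for all $u\in K$. We also use

$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle.\tag{2.1}$$

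The mapping $F$ is *pseudomonotone* if $\langle Fy,x-y\rangle\ge0$ implies $\langle Fx,x-y\rangle\ge0$ for all $x,y\in H$. The mapping $I-S$ is *demiclosed at zero* if $x_j\rightharpoonup x$ and $x_j-Sx_j\to0$ imply $Sx=x$.

The graph of $F+N_K$ is

$$\mathcal G=\{(y,a)\in K\times H:\ \langle a-Fy,x-y\rangle\le0\ \ \forall\,x\in K\}.$$

Thus $y\in VIP(K,F)$ if and only if $(y,0)\in\mathcal G$. For every $t>0$,

$$(y,a)\in\mathcal G\iff y=P_K(y+ta-tFy).\tag{2.2}$$

**Definition 2.1.** For $R\ge0$, let $M(R)$ be the least $M\ge1$ such that

$$\|y-y'\|\le M\|y-y'+s(a-a')\|\quad\forall\,(y,a),(y',a')\in\mathcal G,\ s\in[0,R].$$

If there is no such $M$, put $M(R)=\infty$.

This definition does not require the resolvents to be defined everywhere.

**Definition 2.2.** Let $\emptyset\ne\Gamma\subset VIP(K,F)$. The pair $(K,F)$ is *admissible for* $\Gamma$ if the following hold.

(A1) $F$ is $L$-Lipschitz for some $L>0$.

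(A2) If $(y_j,a_j)\in\mathcal G$, $y_j\rightharpoonup y$ and $a_j\to0$, then $y\in VIP(K,F)$.

(A3) Every $p\in\Gamma$ satisfies (1.5) with a function $\psi:[0,\infty)\to[0,\infty)$ independent of $p$, and one of two cases occurs:

- **Case I:** $\psi(t)=\rho t^2$ for some $\rho\ge0$, and $M(\rho)<\infty$.
- **Case II:** $\psi(0)=0$, $\psi(t)=o(t)$ as $t\downarrow0$, $\sup_t\psi(t)/(1+t^2)<\infty$, and $M(R)<\infty$ for every $R$.

Given (A1), condition (A2) is automatic in finite dimensions. It also holds when $K=H$ and $F$ is sequentially weakly continuous.

**Lemma 2.3.** *Let $F$ be $L$-Lipschitz.*

(a) *If $RL<1$, then $M(R)\le1/(1-RL)$.*

(b) *Let $0<\phi\le\pi/2$. If $\langle a-a',y-y'\rangle\ge-\cos\phi\,\|a-a'\|\|y-y'\|$ on $\mathcal G$, then $M(R)\le1/\sin\phi$ for all $R$.*

(c) *If $F$ is pseudomonotone on $H$ and sequentially weakly continuous on $K$, then $(K,F)$ is admissible, with $\rho=0$, for every nonempty $\Gamma\subset VIP(K,F)$.*

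*Proof.* Put $d=y-y'$ and $b=a-a'$. The definition of $\mathcal G$ gives $\langle b,d\rangle\ge\langle Fy-Fy',d\rangle$. Hence $\langle d+sb,d\rangle\ge(1-RL)\|d\|^2$ for $s\le R$, which proves (a). Part (b) follows from

$$\|d+sb\|^2\ge(s\|b\|-\cos\phi\,\|d\|)^2+\sin^2\phi\,\|d\|^2.$$

For (c), we have $M(0)=1$, and $\langle a,y-p\rangle\ge\langle Fy,y-p\rangle\ge0$ for $p\in VIP(K,F)$. We verify (A2) by the standard argument used in [15, Lemma 3.4]. The weak limit $y$ lies in $K$, and it is a solution if $Fy=0$. Otherwise $\liminf\|Fy_j\|\ge\|Fy\|>0$. Fix $x\in K$ and put, for large $j$,

$$x_j=x+|\langle a_j,x-y_j\rangle|\,\frac{Fy_j}{\|Fy_j\|^2}.$$

Then $x_j\to x$ and $\langle Fy_j,x_j-y_j\rangle\ge0$. Therefore $\langle Fx_j,x_j-y_j\rangle\ge0$, and in the limit $\langle Fx,x-y\rangle\ge0$. Replacing $x$ by $y+t(x-y)$ and letting $t\downarrow0$ gives $\langle Fy,x-y\rangle\ge0$. $\square$

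**Lemma 2.4.** *Put $\delta(\rho)=\sup_{t\ge0}(\psi(t)-\rho t^2)$. In Case II, $\rho\,\delta(\rho)\to0$ as $\rho\to\infty$.*

*Proof.* For each $\varepsilon>0$ there is $C$ with $\psi(t)\le\varepsilon t+Ct^2$ for all $t$. Hence $0\le\delta(\rho)\le\varepsilon^2/(4(\rho-C))$ for $\rho>C$. $\square$

**Lemma 2.5.** [25] *Suppose $h_k\ge0$ and $h_{k+1}\le(1-t_k)h_k+t_kb_k$, where $t_k\in[0,1]$, $\sum t_k=\infty$ and $\limsup b_k\le0$. Then $h_k\to0$.*

## 3. Main result

We work under the following conditions.

**Assumption 3.1.**

(C1) *The set $\Gamma$ in (1.2) is nonempty, and $f:H\to H$ is a contraction with constant $\kappa\in[0,1)$.*

(C2) *The pair $(K,F)$ is admissible for $\Gamma$.*

(C3) *Either* (a) *$S$ satisfies (1.4) with $\eta<1$ and $I-S$ is demiclosed at zero, or* (b) *the pair $(H,I-S)$ is admissible for $\Gamma$.*

(C4) *$\alpha_k\in(0,1)$, $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $0<\tau_k=o(\alpha_k)$.*

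(C5) *$\beta_k,\gamma_k\ge0$, $\alpha_k+\beta_k+\gamma_k=1$ and $\liminf\gamma_k>0$.*

To an admissible pair we attach parameters $\rho_k\le R_k$. In Case I, put $\rho_k=R_k=\rho$, so that $\delta(\rho_k)=0$. In Case II, use Lemma 2.4 to choose $\rho_k\ge1$ with $\delta(\rho_k)<\infty$ and $\rho_k\delta(\rho_k)=o(\alpha_k)$, and put $R_k=2\rho_k$.

For $t>0$ and $x,y\in H$, let $B(t,x;y)$ be the pair

$$y^+=P_K(x-tFy),\qquad a^+=Fy^+-Fy+\frac{x-y^+}{t}.$$

By (2.2),

$$(y^+,a^+)\in\mathcal G,\qquad y^++ta^+-x=t(Fy^+-Fy).\tag{3.1}$$

**Procedure 3.2.** *Recursive extragradient step $E_k$ for the pair $(K,F)$*

**Initialization:** Set $\ell=\ell_0>0$ and $m=1$. These two numbers are kept from one call to the next. Throughout, $q=1-1/(5m)$.

**Recursion:** For $(y,a)\in\mathcal G$, compute $\mathcal R(t,x;y,a)$ as follows.

- If $t\ell\le1/4$, compute $(y^+,a^+)=B(t,x;y)$, test whether
$$\|Fy^+-Fy\|\le\ell\|y^+-y\|,\tag{3.2}$$
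and return $(y^+,a^+)$.
- If $t\ell>1/4$, perform the following update twice and then return $(y,a)$. Compute $(y^+,a^+)=\mathcal R(qt,\,qx+(1-q)y;\,y,a)$, test whether
$$\|y^+-y\|\le m\|y^+-y+qt(a^+-a)\|,\tag{3.3}$$
and replace $(y,a)$ by $(y^+,a^+)$.

**Computation of $E_k(w)$:**

Step 1: Put $\lambda=\max\{R_k/q,\ 1/(4\ell)\}$, $\sigma=(\lambda-\rho_k)/2$ and $(y,a)=B(\lambda,w;w)$.

Step 2: While $\|y+\lambda a-w\|>\sigma\|a\|$, replace $(y,a)$ by $\mathcal R(\lambda,w;y,a)$.

Step 3: Return $E_k(w)=w-\sigma a$.

**Restart rule:** If (3.2) fails, double $\ell$. If (3.3) fails, double $m$. In either event, abandon the current attempt and return to Step 1.

The pair $B$ is that of Tseng's method [23]. The relative error test and the correction in Steps 2 and 3 follow Solodov and Svaiter [21] and the nonmonotone versions in [10, 18]. The recursion rests on the resolvent identity and the classical method of continuity, which Gaponenko [9] used to build nested iterations for monotone equations. The point here is that two warm-started updates per level suffice, without any monotonicity.

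Under (C3)(a), put $E_k'(z)=z-\frac{1-\eta}{2}(z-Sz)$. Under (C3)(b), let $E_k'$ be a separate copy of Procedure 3.2 for $(H,I-S)$, with its own parameters.

**Algorithm 3.3.** *Iterative algorithm*

**Initialization:** Choose $x_0,x_1\in H$.

**Iterative steps:** For $k\ge1$:

Step 1: Choose $\theta_k\ge0$ with $\theta_k\|x_k-x_{k-1}\|\le\tau_k$, and put $w_k=x_k+\theta_k(x_k-x_{k-1})$.

Step 2: Compute $z_k=E_k(w_k)$ and $v_k=E_k'(z_k)$.

Step 3: Put $x_{k+1}=\alpha_kf(x_k)+\beta_kx_k+\gamma_kv_k$.

We first show that the recursion reduces the residual of the resolvent equation.

**Lemma 3.4.** *Let $(y,a)\in\mathcal G$, and let $d$ be the least nonnegative integer with $q^dt\ell\le1/4$. If no test fails, then $\mathcal R(t,x;y,a)$ evaluates $B$ exactly $2^d$ times and returns $(y',a')\in\mathcal G$ with*

$$\|y'+ta'-x\|\le\tfrac14\|y+ta-x\|.$$

*Proof.* The count is immediate, and (3.1) gives $(y',a')\in\mathcal G$. We prove the inequality by induction on $d$. Put $r=y+ta-x$.

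Let $d=0$. By (2.2),

$$\|y^+-y\|=\|P_K(x-tFy)-P_K(y+ta-tFy)\|\le\|r\|.$$

By (3.1) and (3.2), the new residual has norm at most $t\ell\|r\|\le\|r\|/4$.

Let $d\ge1$ and consider one of the two updates. With $x'=qx+(1-q)y$ we have $y+qta-x'=qr$. By the induction hypothesis, $r'=y^++qta^+-x'$ satisfies $\|r'\|\le q\|r\|/4$. Test (3.3) then gives

$$\|y^+-y\|\le m\|r'-qr\|\le\tfrac54mq\|r\|.$$

Moreover,

$$q(y^++ta^+-x)=r'-(1-q)(y^+-y).$$

Since $1-q=1/(5m)$, we obtain $\|y^++ta^+-x\|\le\frac14\|r\|+\frac14\|r\|$. Each update therefore halves the residual, and two updates divide it by four. $\square$

**Lemma 3.5.** *For an admissible pair, every call of Procedure 3.2 terminates. Each attempt evaluates $B$ at most*

$$1+4(1+4R_k\ell)^{7m/2}\Big(1+\log_4\big(11m(1+\lambda L)^2\big)\Big)\tag{3.4}$$

*times. At all times $\ell\le\max\{\ell_0,2L\}$, and in Case I also $m\le2M(\rho)$.*

*Proof.* Test (3.2) can fail only if $\ell<L$. Test (3.3) is reached only if $\lambda=R_k/q$, and then $qt\le R_k$. It can therefore fail only if $m<M(R_k)$. This proves the bounds on $\ell$ and $m$ and shows that each call has finitely many restarts.

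Consider one attempt. Since $\rho_k\le R_k\le q\lambda$,

$$\frac{\lambda}{10m}\le\sigma\le\frac\lambda2.\tag{3.5}$$

Let $(y^0,a^0)$ be the pair from Step 1, let $r^0=y^0+\lambda a^0-w$, and put $\Lambda=\lambda L$. By (3.1), $\|r^0\|\le\Lambda\|w-y^0\|$. For any $(y,a)\in\mathcal G$, with $r=y+\lambda a-w$, we have $\|w-y\|\le\|r\|+\lambda\|a\|$, and (2.2) gives

$$\|y^0-y\|\le\|r\|+\Lambda\|w-y\|.$$

Consequently

$$\|r^0\|\le\Lambda(2+\Lambda)(\|r\|+\lambda\|a\|).$$

Suppose that $(y,a)$ is the pair obtained after $n$ passes of Step 2 and that the loop does not stop there. Then $r\ne0$, and $\lambda\|a\|\le10m\|r\|$ by (3.5). Lemma 3.4 yields

$$4^n\|r\|\le\|r^0\|\le11m(1+\Lambda)^2\|r\|.$$

Thus the number of passes is at most the last factor in (3.4).

It remains to bound the depth $d$ of a pass. If $d\ge2$, then $\lambda=R_k/q$ and $q^{d-2}R_k\ell>1/4$. Since $\ln(1/q)\ge1/(5m)$, we get $d\le2+5m\ln(1+4R_k\ell)$, which is also true for $d\le1$. As $5\ln2<7/2$, this proves (3.4). $\square$

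**Lemma 3.6.** *Let $(K,F)$ be admissible for $\Gamma$, and let $W$ be the set of all $p\in H$ satisfying (1.5). Let $\{w_k\}$ be any sequence in $H$, and put $z_k=E_k(w_k)$.*

(a) *There are numbers $0\le\varepsilon_k=o(\alpha_k)$, equal to zero in Case I, such that*

$$\|z_k-p\|^2\le\|w_k-p\|^2-\|z_k-w_k\|^2+\varepsilon_k\quad\forall\,p\in W.\tag{3.6}$$

(b) *If $w_{k_j}\rightharpoonup\bar x$ and $z_{k_j}-w_{k_j}\to0$, then $\bar x\in VIP(K,F)$.*

(c) *The set $W$ is closed and convex, and $\Gamma\subset W\subset VIP(K,F)$.*

*Proof.* Let $y_k,a_k,\lambda_k,\sigma_k$ be the final values in the $k$-th call, and put $r_k=y_k+\lambda_ka_k-w_k$. Then $\|r_k\|\le\sigma_k\|a_k\|$.

(a) For $p\in W$,

$$\begin{aligned}\langle a_k,w_k-p\rangle&=\lambda_k\|a_k\|^2-\langle a_k,r_k\rangle+\langle a_k,y_k-p\rangle\\&\ge(\lambda_k-\sigma_k-\rho_k)\|a_k\|^2-\delta(\rho_k)\\&=\sigma_k\|a_k\|^2-\delta(\rho_k).\end{aligned}$$

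Expanding $\|w_k-\sigma_ka_k-p\|^2$ gives (3.6) with $\varepsilon_k=2\sigma_k\delta(\rho_k)$. In Case I this is zero. In Case II, since $q\ge4/5$ and $\rho_k\ge1$,

$$2\sigma_k\le\lambda_k\le\max\{5/2,\,1/(4\ell_0)\}\,\rho_k,$$

so $\varepsilon_k=o(\alpha_k)$.

(b) We have $\sigma_k\ge c\lambda_k$, with $c=1/(20M(\rho))$ in Case I and $c=1/4$ in Case II. Also $\inf\lambda_k>0$, because $\ell$ is bounded. Hence $\sigma_{k_j}\|a_{k_j}\|\to0$ implies $a_{k_j}\to0$ and

$$\|w_{k_j}-y_{k_j}\|\le(\lambda_{k_j}+\sigma_{k_j})\|a_{k_j}\|\to0.$$

Now apply (A2).

(c) The set $W$ is defined by continuous affine inequalities, and it contains $\Gamma$ by (A3). Given $p\in W$, apply (a) to the constant sequence $w_k=p$. This gives $2\|z_k-p\|^2\le\varepsilon_k\to0$, so $p\in VIP(K,F)$ by (b). $\square$

**Lemma 3.7.** *Under Assumption 3.1, the three conclusions of Lemma 3.6 also hold for $E_k'$, with $Fix(S)$ in place of $VIP(K,F)$ and a set $W'$ in place of $W$. Moreover, $\Gamma$ is closed and convex.*

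*Proof.* Under (C3)(b), the first claim is Lemma 3.6, since $VIP(H,I-S)=Fix(S)$.

Under (C3)(a), let $W'$ be the set of all $p\in H$ that satisfy the inequality in (1.4) for every $x$. It is closed and convex, and taking $x=p$ shows that $W'=Fix(S)$. Expanding $\|E_k'(z)-p\|^2$ gives (3.6) with $\varepsilon_k=0$, and conclusion (b) follows from demiclosedness.

In both cases $\Gamma\subset W\cap W'\subset VIP(K,F)\cap Fix(S)=\Gamma$. Hence $\Gamma=W\cap W'$ is closed and convex. $\square$

**Theorem 3.8.** *Under Assumption 3.1, Algorithm 3.3 is well defined, and $\{x_k\}$ converges strongly to the unique $x^*\in\Gamma$ satisfying*

$$\langle f(x^*)-x^*,\bar x-x^*\rangle\le0\quad\forall\,\bar x\in\Gamma.\tag{3.7}$$

*Suppose in addition that $(K,F)$ is in Case I and that $\ell_0\le L$, and write $M=M(\rho)$. Then the procedure for $(K,F)$ restarts at most $2+\log_2(ML/\ell_0)$ times in the whole run. Each attempt uses at most*

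$$C\,(1+8\rho L)^{7M}\log(M+\rho L+L/\ell_0)\tag{3.8}$$

*values of $F$ and $P_K$, where $C$ is an absolute constant.*

*Proof.* The algorithm is well defined by Lemma 3.5. The bounds on restarts and cost follow from that lemma, since $\ell\le2L$, $m\le2M$ and $\lambda L\le\frac54\rho L+L/(4\ell_0)$.

By Lemma 3.7, $P_\Gamma f$ is a well-defined contraction. Its fixed point $x^*$ is the unique solution of (3.7). Put

$$h_k=\|x_k-x^*\|^2,\qquad\xi=f(x^*)-x^*,\qquad D_k=\|z_k-w_k\|^2+\|v_k-z_k\|^2.$$

Since $\|w_k-x_k\|\le\tau_k$, we have $\|w_k-x^*\|^2\le h_k+\tau_k(1+h_k)+\tau_k^2$. Applying (3.6) to $E_k$ and $E_k'$, we find numbers $0\le s_k\to0$ with

$$\|v_k-x^*\|^2\le h_k-D_k+\alpha_ks_k(1+h_k).\tag{3.9}$$

We first prove boundedness. We have

$$\|f(x_k)-x^*\|^2\le(\kappa\sqrt{h_k}+\|\xi\|)^2\le\kappa h_k+\frac{\|\xi\|^2}{1-\kappa}.$$

Once $s_k\le(1-\kappa)/2$, convexity of the squared norm and (3.9) give

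$$h_{k+1}\le\Big(1-\frac{1-\kappa}{2}\alpha_k\Big)h_k+\alpha_k\Big(1+\frac{\|\xi\|^2}{1-\kappa}\Big).$$

By induction, $\{h_k\}$ is bounded.

Next, write

$$x_{k+1}-x^*=\big[\alpha_k(f(x_k)-f(x^*))+\beta_k(x_k-x^*)+\gamma_k(v_k-x^*)\big]+\alpha_k\xi.$$

By (2.1), convexity and (3.9),

$$h_{k+1}\le\big(1-(1-\kappa^2)\alpha_k\big)h_k+\alpha_kb_k,$$

where

$$b_k=s_k(1+h_k)+2\langle\xi,x_{k+1}-x^*\rangle-\frac{\gamma_kD_k}{\alpha_k}.$$

By Lemma 2.5, it suffices to show that $\limsup b_k\le0$.

Suppose instead that $b_{k_j}\ge c>0$ along a subsequence. The first two terms of $b_k$ are bounded, so $\gamma_{k_j}D_{k_j}=O(\alpha_{k_j})$ and hence $D_{k_j}\to0$. Passing to a further subsequence, we may assume that $x_{k_j}\rightharpoonup\bar x$. Then $w_{k_j}$, $z_{k_j}$, $v_{k_j}$ and $x_{k_j+1}$ also converge weakly to $\bar x$. Lemmas 3.6(b) and 3.7 give $\bar x\in\Gamma$. By (3.7),

$$\limsup_j b_{k_j}\le2\langle\xi,\bar x-x^*\rangle\le0,$$

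a contradiction. Therefore $h_k\to0$. $\square$

In the following cases no resolvent condition needs to be checked.

**Corollary 3.9.** *Assume (C1), (C4) and (C5). Let $F$ be $L$-Lipschitz and let $I-S$ be demiclosed at zero. Suppose that both of the following hold.*

(a) *Either $F$ is pseudomonotone on $H$ and sequentially weakly continuous on $K$, or (A2) holds and every $p\in\Gamma$ satisfies (1.5) with $\psi(t)=\rho t^2$, where $0\le\rho<1/L$.*

(b) *Inequality (1.4) holds, where either $\eta<1$, or $I-S$ is $L'$-Lipschitz and $1\le\eta<1+2/L'$.*

*Then Algorithm 3.3 converges strongly to $x^*=P_\Gamma f(x^*)$.*

*Proof.* For $\eta\ge1$, (1.4) is (1.5) for the pair $(H,I-S)$ with $\psi(t)=\frac{\eta-1}{2}t^2$. Apply Lemma 2.3(a), (c) and Theorem 3.8. $\square$

We now examine the limits of Theorem 3.8. Take $K=H$ and $f=0$, so that $x^*=P_\Gamma0$. A *span method* starts at $0$ and forms each new point as a real linear combination of earlier points and of values of $F$ and $S$ at earlier points. The coefficients are unrestricted. Algorithms 1.1 and 3.3, started at $x_0=x_1=0$, are span methods.

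The shift operator and the use of Green functions in the next proof are classical in the theory of Krylov methods; see [5] for the potential-theoretic approach.

**Theorem 3.10.** *Let $K=H$ and $f=0$.*

(a) *For every $\varepsilon>0$ there is a problem in $\mathbb R^2$, with $S$ a metric projection and $\Gamma$ a segment, on which no span method converges to $x^*$. It satisfies (A1), (A2), $\sup_RM(R)\le1+\varepsilon$, and (1.5) on $\Gamma$ with $\psi(t)=\varepsilon t$.*

(b) *There is a problem with $S=I$ and a unique solution, to which no span method converges even weakly. It satisfies (A1) with $L=1$, (A2), (1.5) with $\psi(t)=t^2$, and $M(R)<\infty$ for every $R<1$.*

(c) *For all $M\ge1$ and $L\ge2$ there is a problem in Case I with $S=I$, $\rho=1$, $M(1)\le M$, $F$ affine and $L$-Lipschitz, $\|x^*\|=1$, and*

$$\|y-x^*\|\le\|Fy\|\quad\forall\,y\in H,\tag{3.10}$$

*such that every point $x$ formed by a span method from $n$ values of $F$ satisfies*

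$$\|x-x^*\|\ge\exp(-20\,nL^{-M}).$$

*Proof.* (a) Let $c(t)=\min\{\max\{t,0\},1\}$ and

$$Fy=(F_1(y),0),\qquad F_1(y)=y_1-1+\varepsilon c(y_2).$$

Let $S$ be the projection onto $\mathbb R\times[0,1]$. Then $\Gamma=\{(1-\varepsilon t,t):0\le t\le1\}$, and (A1) and (A2) hold. For $p\in\Gamma$,

$$\langle Fy,y-p\rangle=F_1(y)\big(F_1(y)+\varepsilon(c(p_2)-c(y_2))\big)\ge-\varepsilon\|Fy\|.$$

For $s\ge0$, the inverse of $I+sF$ is

$$x\mapsto\Big(\frac{x_1+s-s\varepsilon c(x_2)}{1+s},\,x_2\Big),$$

which is $(1+\varepsilon)$-Lipschitz. Both $F$ and $S$ map the first coordinate axis into itself, so a span method never leaves that axis. However, $x^*=(1,\varepsilon)/(1+\varepsilon^2)$ does not lie on it.

(b) Let $H=\ell^2(\mathbb Z)$, let $Ue_j=e_{j+1}$ be the bilateral shift, and put $Fx=U(x-e_0)$. The unique solution is $e_0$, and $\|Fx\|=\|x-e_0\|$. The stated properties follow from the Cauchy–Schwarz inequality and Lemma 2.3(a). A span method stays in the span of $\{e_j:j\ge1\}$, which is orthogonal to $e_0$.

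(c) Put $\phi=\arcsin(1/M)$ and $\beta=\pi/(2\phi)$, so that $\beta\ge M$. Let

$$\Omega=\{z\in\mathbb C:1\le|z|\le L,\ |\arg z|\le\pi-\phi\}.$$

Its complement $D$ in the Riemann sphere is a Jordan domain containing $0$ and $\infty$. Let $\omega$ be the harmonic measure of $D$ at $0$. Let $g$ be the Green function of $D$ with pole at $\infty$, extended by zero on $\Omega$. We use three standard facts [19, Chapter 4]:

- $g$ is continuous and subharmonic on $\mathbb C$, and $g(z)=\log|z|+O(1)$ at infinity.
- Green functions increase with the domain.
- If $u$ is subharmonic on $D$ and upper semicontinuous on its closure, then $u(0)\le\int u\,d\omega$.

Let $H$ be the complex space $L^2(\omega)$ with the real inner product $\operatorname{Re}\int x\bar y\,d\omega$, and put

$$(Fx)(z)=z\,(x(z)-1).$$

Then $F$ is $L$-Lipschitz and $x^*=1$. Inequality (3.10) holds, and it implies (A2) and (1.5) with $\psi(t)=t^2$. Since $|1+sz|\ge\sin\phi$ for $z\in\Omega$ and $s\ge0$, we have $M(1)\le M$.

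By induction, a point $x$ formed from $n$ values of $F$ is a polynomial of degree at most $n$ that vanishes at $0$. Put $P=1-x$. The function $\log|P|-ng$ is subharmonic on $D\setminus\{\infty\}$ and bounded above near $\infty$, so it extends subharmonically to $D$. Since $P(0)=1$, the third fact and Jensen's inequality give

$$-ng(0)\le\int\log|P|\,d\omega\le\log\|x-x^*\|.$$

It remains to prove that $g(0)\le20L^{-\beta}$.

Since $[1,L]\subset\Omega$, comparison with the Green function of the complement of this segment gives

$$g(z)\le\log\big|\zeta+\sqrt{\zeta^2-1}\big|,\qquad\zeta=\frac{2z-L-1}{L-1},$$

where the branch of larger modulus is taken. For $|z|\le L$ we have $|\zeta|\le7$, and hence $g(z)\le\log15<3$.

Put $\mu(r)=\max_{|z|=r}g(z)$. This function is nondecreasing, and $g(0)\le\mu(1)$. On the half-disc $\{|u|<1,\ \operatorname{Re}u>0\}$, the function

$$\chi(u)=\frac4\pi\operatorname{Re}\arctan u=\frac2\pi\arctan\frac{2\operatorname{Re}u}{1-|u|^2}$$

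is harmonic, satisfies $0\le\chi(u)\le4|u|/\pi$, and tends to $1$ on the open semicircle. Consider the region $\{1<|z|<L,\ |\arg(-z)|<\phi\}$. The function $g$ vanishes on its radial sides, is at most $3$ on its outer arc, and is at most $\mu(1)$ on its inner arc. By the maximum principle, in this region

$$g(z)\le3\chi\big((-z/L)^\beta\big)+\mu(1)\,\chi\big((-z)^{-\beta}\big).$$

Define $r>1$ by $r^\beta=8/\pi$. If $r<L$, it follows that

$$\mu(1)\le\mu(r)\le\frac{96}{\pi^2}L^{-\beta}+\frac12\mu(1),$$

so $g(0)\le\mu(1)<20L^{-\beta}$. If $r\ge L$, then $g(0)<3<20L^{-\beta}$. $\square$

**Remark 3.11.** By Theorem 3.10(c), a span method needs at least $L^M/29$ values of $F$ in the worst case to halve the initial error. Conversely, consider any problem in Case I with $K=H$, $S=I$, $\rho=1$, $M(1)\le M$, $L\ge2$ and (3.10). For $z=E_k(w)$, (3.5) and Lemma 3.5 give

$$\|w-x^*\|\le(\lambda+\sigma+1)\|a\|\le2\lambda\|a\|\le40M\|z-w\|.$$

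By (3.6), $O(M^2)$ successive applications of $E_k$ halve the error. With $\ell_0=L$, their total cost is $L^{O(M)}$ by Theorem 3.8. Thus, among span methods, the exponent in (3.8) is optimal up to a constant factor.

## 4. Application

We apply Theorem 3.8 to two problems that need not satisfy the Minty condition.

### 4.1. Complementarity problem

For $K=\mathbb R^n_+$, problem (1.1) asks for $x\ge0$ with $Fx\ge0$ and $\langle Fx,x\rangle=0$. The mapping $F$ is a *uniform P-function* with modulus $\mu>0$ if

$$\max_i\,(y-y')_i(Fy-Fy')_i\ge\mu\|y-y'\|^2\quad\forall\,y,y'\in K.$$

For a continuous uniform P-function, the problem has exactly one solution $p$ [7, Section 3.5].

**Theorem 4.1.** *Let $F$ be an $L$-Lipschitz uniform P-function with modulus $\mu$, let $S=I$, let $f$ be a contraction, and assume (C4) and (C5). Then Algorithm 3.3 with $\rho=1/\mu$ converges to $p$.*

*Proof.* Take $(y,a),(y',a')\in\mathcal G$ with $d=y-y'\ne0$, and put $b=a-a'$. The normal cone of $K$ is monotone in each coordinate. Hence, for a maximizing index $i$,

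$$d_ib_i\ge d_i(Fy-Fy')_i\ge\mu\|d\|^2.$$

This gives $\|d\|\le\|b\|/\mu$. Taking $(y',a')=(p,0)$, we obtain (1.5) with $\psi(t)=t^2/\mu$. It also gives $|d_i|\ge\mu\|d\|/L$. Since $d_i$ and $b_i$ have the same sign, $\|d+sb\|\ge|d_i|$ for all $s\ge0$. Thus $M(\rho)\le L/\mu$, and Theorem 3.8 applies. $\square$

### 4.2. Operator equation with a fixed point constraint

Let $T:H\to H$ be bounded and linear. We seek $x\in Fix(S)$ with $Tx=c$, without evaluating the adjoint $T^*$.

**Theorem 4.2.** *Suppose that $\ker T=\ker T^*$, that $\|d\|\le\rho\|Td\|$ for all $d\perp\ker T$, and that $I+sT$ is invertible for $0\le s\le\rho$. Take $K=H$ and $Fx=Tx-c$, and assume (C1) and (C3)–(C5). Then Algorithm 3.3 converges strongly to $x^*=P_\Gamma f(x^*)$.*

*Proof.* Conditions (A1) and (A2) hold because $T$ is bounded and linear. For $p\in\Gamma$, let $d$ be the component of $y-p$ orthogonal to $\ker T$. The range of $T$ is orthogonal to $\ker T^*=\ker T$, so

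$$\langle Fy,y-p\rangle=\langle Td,d\rangle\ge-\rho\|Fy\|^2.$$

Finally, $M(\rho)<\infty$ because $s\mapsto(I+sT)^{-1}$ is continuous on $[0,\rho]$. Theorem 3.8 applies. $\square$

## 5. Examples

The following examples are verified by exact calculation; we report no numerical experiments. Complex Hilbert spaces are regarded as real ones, and $\zeta=e^{2\pi i/3}$.

**Example 5.1.** Let $X\ne\{0\}$ be a complex Hilbert space and $Y$ a real one. Put $K=H=X\times Y$ and

$$F(u,v)=(\zeta G(u),0),\qquad G(u)=\min\{\|u\|,1\}\,u.$$

Then $VIP(K,F)=\{0\}\times Y$. Condition (A2) holds, because $G(u_j)\to0$ forces $u_j\to0$.

Integrating the derivative of $G$ along a segment gives $G(u)-G(u')=A(u-u')$, where $A$ is self-adjoint and $cI\le A\le2cI$ for some $c\in[0,1]$. Hence $F$ is $2$-Lipschitz, and the angle between $u-u'$ and $G(u)-G(u')$ is at most $\arcsin(1/3)<\pi/6$. Multiplication by $\zeta$ adds at most $2\pi/3$ to this angle. Lemma 2.3(b) therefore gives $M(R)\le2$ for all $R$.

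For every solution $p$ and every $y$,

$$\langle Fy,y-p\rangle=-\psi(\|Fy\|),\qquad\psi(t)=\tfrac12\max\{t^{3/2},t^2\}.$$

Thus the weak Minty condition fails for every $\rho$, whereas Case II holds. Since $\delta(\rho)=O(\rho^{-3})$, one may take $\alpha_k=1/(k+1)$ and $\rho_k=k$.

In contrast, the extragradient step of Algorithm 1.1 multiplies $u$ by $1-s'\zeta+ss'\zeta^2$, where

$$s=\lambda\min\{\|u\|,1\},\qquad s'=\lambda\min\{|1-s\zeta|\,\|u\|,1\}\ge s.$$

The squared modulus of this factor is

$$1+s'+s'(s'-s)+s(1+s)s'^2,$$

which exceeds $1$ when $u\ne0$. For every step size $\lambda>0$, that step moves every nonsolution farther from the solution set.

**Example 5.2.** Let $H=L^2([0,1];\mathbb C)$ and $N>2$. Put $b(t)=0$ on $[0,1/2]$ and $b(t)=1+(N-1)(2t-1)$ on $(1/2,1]$, and define $Sx=(1-\zeta b)x$. The fixed points of $S$ are the functions supported in $[0,1/2]$. For each fixed point $p$,

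$$\langle x-Sx,x-p\rangle=-\tfrac12\int_0^1b|x|^2\,dt\ge-\tfrac12\|x-Sx\|^2.$$

So (1.4) holds with $\eta=2$, and functions concentrated just to the right of $1/2$ show that no smaller value works. For the pair $(H,I-S)$ we have $\rho=1/2$ and $L=N$, so $\rho L$ can be arbitrarily large. Nevertheless, $M(R)\le2/\sqrt3$ for all $R$, and (C3)(b) holds.

**Example 5.3.** Demiclosedness is already needed in [15, Theorem 3.8]. Take $K=H=\mathbb R$, $F=0$ and $f\equiv2$. Let $Sx=(x+1)/2$ for $x>1$ and $Sx=0$ otherwise. Then $S$ is $0$-demimetric and $\Gamma=\{0\}$. With $x_1=2$, $\theta_k=0$ and $\eta_k\in(0,1)$, every iterate of Algorithm 1.1 exceeds $1$.

## 6. Conclusion

For Lipschitz variational inequalities with demiclosed residuals, the viscosity solution of the common problem remains computable by an explicit method when the Minty inequality has a known defect. A defect $\rho t^2$ is allowed when $M(\rho)<\infty$. A defect $o(t)$ of at most quadratic growth is allowed when every $M(R)$ is finite. The same conditions apply to $I-S$ and remove the restriction $\eta<1$. For span methods, the order $o(t)$ cannot be relaxed, the resolvent condition cannot be omitted, and the cost exponent has the optimal order. The best constant in that exponent remains open.
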